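\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\KL{\mathrm{KL}}
\def\eps{\varepsilon}
\begin{document}

\title{How Much Mutual Information can EM Create\\ from Incomplete Discrete Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The mutual information of two incompletely observed discrete variables is commonly evaluated at the limit of the expectation-maximization (EM) algorithm. The justification is that the likelihood is unimodal, so that EM finds a global maximum. If some cells contain no complete instance, there may be many global maxima. We determine, up to a factor $\sqrt{\log\log s}$, how much dependence EM can add by its choice among them, for $s\times s$ tables, the uniform start, and each kind of incomplete instance making up at least a third of the sample. We construct data for which one global maximum has arbitrarily small mutual information, while the limit of EM has mutual information at least of order $\sqrt{\log s}$. We also prove that the excess is never more than $O(\sqrt{\log s\,\log\log s})$. A variant of the example has a unique maximum, and misleads EM for an arbitrarily long time.
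\end{abstract}

\section{Introduction}

Consider an $r\times s$ table of unknown chances $\pi_{ij}$, with $r,s\geq2$, and a sample of size $N$. The sample contains $n_{ij}$ complete instances $(i,j)$, and $n_{i?}$ and $n_{?j}$ instances in which only $i$ or only $j$ was recorded. Hutter and Zaffalon \cite{HZ03,HZ05} approximate the posterior mean of the mutual information $I(\pi)$ by its value at the maximum of the likelihood, which they compute by EM \cite{CF74}. They show that the log-likelihood is concave, and that the maximum is unique if all $n_{ij}>0$. For large tables with empty cells this leaves two questions: $(a)$ Can EM report a strong dependence when a nearly independent table fits the data equally well? $(b)$ If so, how strong?

The start $n_{ij}/N$ used in \cite{HZ03} keeps every empty cell at zero, and has to be replaced by a positive one (see \cite{Fuc82} on empty cells). The neutral choice is the uniform table $\pi^0_{ij}=1/rs$, which we use throughout. The iterates $\pi^t$ then converge to a global maximum $\pi^\infty$ \cite{CT84,VSK85}. For iterative scaling one knows which solution is selected, namely the one of maximal entropy \cite{Csi75,Byr93}. For EM we know of no such description, and of no bound on the dependence it adds beyond the trivial $\log\min\{r,s\}$. The algebraic analysis in \cite{HS07} concerns generic counts, for which the maximum is unique.

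Let $I_{min}$ be the least mutual information of a global maximum. Section \ref{secMax} describes the set of global maxima and compares $\pi^\infty$ with its other members. Section \ref{secUp} proves that if $n_{+?}\geq\kappa N$ and $n_{?+}\geq\kappa N$ for some $\kappa>0$, then
\begin{equation}\label{upper}
 I(\pi^\infty)-I_{min}\;\leq\;C\sqrt{\lambda\log\lambda},
 \qquad \lambda:=\kappa^{-1}\log(rs),
\end{equation}
with an absolute constant $C$. Section \ref{secLow} shows that the square root cannot be lowered. For every $\eps>0$ there is a $c>0$ such that, for all large $s$, some $s\times s$ table with $N\leq s^{12}$ and $n_{+?}=n_{?+}\geq N/3$ has
\begin{equation}\label{lower}
 I_{min}<\eps \qquad\mbox{and}\qquad I(\pi^\infty)\;\geq\;c\sqrt{\log s}.
\end{equation}
Section \ref{secFS} applies this to feature selection, and to tables without empty cells. Logarithms are natural, $H$ is entropy, and $\KL$ is the Kullback--Leibler divergence.

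\section{Global Maxima for Incomplete Data}\label{secMax}

\paragraph{The EM iteration.}
Put $c_{ij}=n_{ij}/N$, $a_i=n_{i?}/N$ and $b_j=n_{?j}/N$, and assume $\sum_ia_i\geq\kappa$ and $\sum_jb_j\geq\kappa$. A cell is \emph{empty} if $c_{ij}=0$. An \emph{observation} $o$ is a cell, row or column with a positive count. We write $w_o$ for its relative frequency and $\pi(o)$ for its probability. The log-likelihood per instance is $L(\pi)=\sum_ow_o\log\pi(o)$, with gradient $m_{ij}(\pi)=\sum_{o\ni ij}w_o/\pi(o)$. EM is the iteration
\begin{equation}\label{EM}
 \pi^{t+1}_{ij}=m_{ij}(\pi^t)\pi^t_{ij}=c_{ij}+(X^t_i+Y^t_j)\pi^t_{ij},
 \qquad X^t_i:=\frac{a_i}{\pi^t_{i+}},\quad Y^t_j:=\frac{b_j}{\pi^t_{+j}},
\end{equation}
where $0/0=0$. We use the known facts that $L(\pi^t)$ is nondecreasing and that $\pi^t$ converges to a global maximum \cite{CT84,VSK85}. Let $g_t:=\max L-L(\pi^t)$ and $\Lambda:=\log(rs)$.

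For $t\geq1$ we have $\pi^t(o)\geq w_o$. Hence $X^t_i,Y^t_j\leq1$. For a global maximum $\sigma$, Jensen's inequality also gives $g_1\leq\log\sum_o\sigma(o)\leq\log3$.

\paragraph{The free block.}
By concavity, $\sigma$ is a global maximum iff $m_{ij}(\sigma)\leq1$ for all cells, with equality on the support of $\sigma$. Since $\log$ is strictly concave, all global maxima share the values $\sigma(o)$, and hence $X^*_i:=a_i/\sigma_{i+}$ and $Y^*_j:=b_j/\sigma_{+j}$. Let $\xi=\max X^*_i$ and $\xi'=\max Y^*_j$, attained on the sets $A$ and $B$. Then $\xi+\xi'\leq1$. Also $\xi\geq\sum_iX^*_i\sigma_{i+}\geq\kappa$, and likewise $\xi'\geq\kappa$.

If no global maximum puts mass on an empty cell, the maximum is unique and (\ref{upper}) is trivial. Otherwise such a cell has $X^*_i+Y^*_j=1$. It therefore lies in $A\times B$, we have $\xi+\xi'=1$, and all cells of $A\times B$ are empty. So the global maxima agree outside the \emph{block} $A\times B$, and inside it they run through all nonnegative tables with certain fixed margins.

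Let $\mu$ be the mass of the block, and $\pi^\circ$ the global maximum whose block has rank one. All global maxima have the same margins, so $I_{min}=I(\pi^\circ)$ and
\begin{equation}\label{excess}
 I(\pi^\infty)-I_{min}=\mu\,I(P),\qquad P:=\pi^\infty|_{A\times B}/\mu .
\end{equation}
Note that $\xi\mu P_{i+}\leq a_i$ and $\xi'\mu P_{+j}\leq b_j$.

\paragraph{Decrease of the divergence.}
We need the inequality of Csisz\'ar and Tusn\'ady \cite{CT84} with its remainder term. Put $\Delta^t_o=\log(\sigma(o)/\pi^t(o))$, so that $g_t=\sum_ow_o\Delta^t_o$. On a cell with $m_{ij}(\sigma)=1$, Jensen's inequality gives
\[
 J^t_{ij}:=\log m_{ij}(\pi^t)-\sum_{o\ni ij}\frac{w_o}{\sigma(o)}\Delta^t_o\;\geq\;0 .
\]
Neither $\Delta^t$ nor $J^t$ depends on the choice of the global maximum $\sigma$. Averaging with respect to $\sigma$,
\begin{equation}\label{CT}
 \KL(\sigma\|\pi^t)-\KL(\sigma\|\pi^{t+1})=g_t+\sum_{ij}\sigma_{ij}J^t_{ij}.
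\end{equation}
For the uniform start this implies
\begin{equation}\label{budget}
 \sum_{t\geq0}\Big(g_t+\sum_{ij}\sigma_{ij}J^t_{ij}\Big)\leq\Lambda
 \qquad\mbox{and}\qquad
 \sum_{ij}\sigma_{ij}|\log\pi^t_{ij}|\leq\Lambda\quad\mbox{for all }t.
\end{equation}
In particular $\pi^\infty$ is positive wherever $\pi^\circ$ is.

On the block we write $x^t_i=\log(X^t_i/\xi)$ and $y^t_j=\log(Y^t_j/\xi')$ for the values of $\Delta^t$ at row $i$ and column $j$. With $\Phi(x,y):=\log(\xi e^x+\xi'e^y)$ we have there
\begin{equation}\label{block}
 \log(\pi^{t+1}_{ij}/\pi^t_{ij})=\Phi(x^t_i,y^t_j)=\xi x^t_i+\xi'y^t_j+J^t_{ij}.
\end{equation}

\paragraph{The limit as an approximate projection.}
Let $t\geq1$. From $\log z\leq z-1$ we get $J^t_{ij}\leq\xi(e^x-1-x)+\xi'(e^y-1-y)$ on the block, where $x=x^t_i$ and $y=y^t_j$. Every real $x$ satisfies
\[
 e^x-1-x\leq\max\{1,e^x\}\,(e^{-x}-1+x).
\]
(This is $\sinh x\leq x$ for $x\leq0$, and $\tanh\frac x2\leq\frac x2$ for $x\geq0$.) Here $e^x,e^y\leq1/\kappa$. Moreover $\sum_ow_oe^{-\Delta^t_o}=\sum_{ij}\pi^t_{ij}m_{ij}(\sigma)\leq1$. Hence
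\[
 \sum_{A\times B}\pi^\infty_{ij}J^t_{ij}
 \leq\frac1\kappa\sum_ow_o\big(e^{-\Delta^t_o}-1+\Delta^t_o\big)\leq\frac{g_t}\kappa .
\]
Outside the block, $\pi^\infty=\sigma$. Summing (\ref{CT}) from time $t$ on, once for $\pi^\infty$ and once for $\sigma$, we find that \emph{every global maximum $\sigma$ satisfies}
\begin{equation}\label{proj}
 \KL(\pi^\infty\|\pi^t)\leq(1+1/\kappa)\,\KL(\sigma\|\pi^t)\qquad(t\geq1).
\end{equation}

\section{Upper Bound on the Added Information}\label{secUp}

By (\ref{block}), $P$ is determined by the trajectories $(x^t_i)_t$ and $(y^t_j)_t$. We show that they have short approximate descriptions, given which $i$ and $j$ share little information. We may assume $1/\kappa\leq\sqrt\lambda$, since otherwise $\Lambda<\sqrt\lambda$ and (\ref{upper}) is trivial. Constants in $O(\cdot)$ are absolute.

Errors are measured by the convex function $\psi(x)=x^2/(1+|x|)$. It satisfies
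\[
 \psi(x)\leq\min\{x^2,|x|\}\leq2\psi(x),\qquad \psi(x)\leq3(e^x-1-x),
\]
and $\psi(kx)\leq k^2\psi(x)$ for $k\geq1$. Hence also $\psi(x+y)\leq2\psi(x)+2\psi(y)$.

\paragraph{Iterates and their future averages.}
Fix $t,\tau\geq1$. Draw a pair $(o,ij)$ with $ij\in o$ with probability $w_o\pi^t_{ij}/\pi^t(o)$. Then $o$ has law $w$, and $ij$ has law $\pi^{t+1}$. For $u>t$ the variable
\[
 V^u:=\log\frac{\pi^t(o)\,m_{ij}(\pi^t)}{\pi^u(o)\,m_{ij}(\pi^u)}
\]
has $E[e^{V^u}]=1$, as one sees by summing over $o$ first. Now
\[
 V:=\frac1\tau\sum_{u=t+1}^{t+\tau}\log\frac{\pi^t(o)}{\pi^u(o)}
 =\frac1\tau\sum_{u=t+1}^{t+\tau}V^u
 +\frac1\tau\log\frac{\pi^{t+\tau+1}_{ij}}{\pi^{t+1}_{ij}}
 +\log\frac{\pi^t_{ij}}{\pi^{t+1}_{ij}} .
\]
By Jensen's inequality, the exponential of each of the three terms has mean at most one. H\"older's inequality gives $E[e^{V/3}]\leq1$. Therefore
\[
 E[\psi(V)]\leq27E[e^{V/3}-1-V/3]\leq-9E[V]\leq9(g_t-g_{t+\tau}).
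\]
From now on $E$ and $H$ refer to $(i,j)$ drawn from $P$, and we drop the index $i$. Keeping only the rows of $A$ in the last bound, we obtain
\begin{equation}\label{smooth}
 \mu E\,\psi\Big(x^t-\frac1\tau\sum_{u=t+1}^{t+\tau}x^u\Big)\leq\frac9\kappa(g_t-g_{t+\tau}).
\end{equation}
The constant does not grow with $\tau$. This is the source of the square root in (\ref{upper}).

\paragraph{Time windows.}
Let $M\geq1$. Cut the times $t\geq1$ into windows $W_k=(t_k,t_{k+1}]$, $k\geq0$, with $t_0=0$ and lengths $\tau_k=\lceil(1+1/M)^k\rceil$. Then $\tau_k\leq\tau_{k+1}\leq2\tau_k$ and $\tau_k\leq2+t_k/M$. Let $\bar x_k$ be the average of $x^t$ over $W_k$, and put $G_k=(g_{t_k+1}-g_{t_{k+2}})/\kappa$.

For $t\in W_k$, consider the differences in (\ref{smooth}) with $t+\tau=t_{k+1}$ and with $t+\tau=t_{k+2}$ (the first is absent if $t=t_{k+1}$). The difference $x^t-\bar x_{k+1}$ is a linear combination of them, with coefficients of modulus at most 2. So $\mu E\psi(x^t-\bar x_{k+1})=O(G_k)$. Averaging over $W_k$ and using convexity,
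\begin{equation}\label{window}
 \mu E\psi(\bar x_k-\bar x_{k+1})=O(G_k),\qquad
 \mu E\psi(x^t-\bar x_k)=O(G_k)\quad(t\in W_k).
\end{equation}
Each decrement $g_t-g_{t+1}$ enters at most two of the $G_k$. By (\ref{budget}),
\begin{equation}\label{sumG}
 \sum_k\tau_kG_k\leq\frac2\kappa\sum_{t\geq1}\Big(2+\frac tM\Big)(g_t-g_{t+1})
 =O\Big(\sqrt\lambda+\frac\lambda M\Big).
\end{equation}

For late windows we need a second estimate. Sum (\ref{block}) over $W_k$ and apply (\ref{budget}) with $\sigma=\pi^\circ$. This gives $\tau_k\sum_{A\times B}\pi^\circ_{ij}|\xi\bar x_{k,i}+\xi'\bar y_{k,j}|\leq3\Lambda$. The block of $\pi^\circ$ has rank one and the same margins as $\mu P$. Fixing the best column $j$, we get a number $\gamma_k$ with
\begin{equation}\label{late}
 \mu E\big[\sqrt{\tau_k}\,|\bar x_k-\gamma_k|\big]\leq\ell_k:=3\lambda(1+1/M)^{-k/2}.
\end{equation}
Observe that $\sum_k\min\{1,\sqrt{\ell_k}\}=O(M\log\lambda)$.

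\paragraph{Coding the rows.}
Let $q_k$ be the integer nearest to $\sqrt{\tau_k}(\bar x_k-\gamma_k)$, and put $\hat x^t=\gamma_k+q_k/\sqrt{\tau_k}$ for $t\in W_k$. Let $q_{-1}$ be the integer nearest to $\log a_i$, and put $\hat x^0=q_{-1}+\log(r/\xi)$, so that $|x^0-\hat x^0|\leq\frac12$. The code of row $i$ is $Z=(q_k)_{k\geq-1}$.

By (\ref{late}), the rounding error in $W_k$ satisfies $\tau_k\mu E\psi(\bar x_k-\hat x^t)\leq\min\{1,\ell_k\}$. Together with (\ref{window}) and (\ref{sumG}) this gives
\begin{equation}\label{dist}
 \sum_{t\geq0}\mu E\psi(x^t-\hat x^t)=O(Q),\qquad Q:=M\log\lambda+\lambda/M+\sqrt\lambda .
\end{equation}

An integer variable $q$ with $E|q|=y$ has $H(q)\leq3\sqrt y$. Indeed, comparison with the geometric law gives $H(|q|)\leq\log(1+y)+y\log(1+1/y)\leq2\sqrt y$, and the sign costs at most $\min\{1,y\}$. Since $\mu\leq1$, it follows that $\mu H(q_k)=O(\sqrt{\ell_k})$ for $k\geq0$. Similarly $\mu H(q_{-1})=O(\sqrt\lambda)$, because $\sum_ia_i|\log a_i|\leq\Lambda+1$.

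For $k\geq1$, the value of $q_{k-1}$ determines $q_k$ up to an error $O(1)+\sqrt{\tau_k}|\bar x_k-\bar x_{k-1}|$. Since $\sqrt\tau|d|\leq1+2\tau\psi(d)$ for $\tau\geq1$, (\ref{window}) gives $\mu H(q_k|q_{k-1})=O(1+\tau_{k-1}G_{k-1})$. Using the better of the two bounds for each $k$,
\begin{equation}\label{ent}
 \mu H(Z)=O(Q).
\end{equation}
In the same way we obtain a code $Z'$ and approximations $\hat y^t$ for the columns.

\paragraph{Information given the codes.}
We have $I(P)\leq H(Z)+H(Z')+I(i;j|Z,Z')$. Let $\tilde P$ be the law under which $(i,Z')$ and $(Z,j)$ are distributed as under $P$, and $i,j$ are independent given $(Z,Z')$. Functions of $(i,Z')$ or of $(Z,j)$ have the same mean under $P$ and $\tilde P$, and $\log\tilde P$ is a sum of such functions. Also $P$ is positive wherever $\tilde P$ is. Hence
\[
 I(i;j|Z,Z')\leq\KL(P\|\tilde P)+\KL(\tilde P\|P)
 =\sum_{t\geq0}\sum_{ij}(P_{ij}-\tilde P_{ij})\,\Phi(x^t_i,y^t_j).
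\]
For the same reason we may replace $\Phi(x,y)$ by
\[
 \Phi(x,y)-\Phi(\hat x,y)-\Phi(x,\hat y)+\Phi(\hat x,\hat y).
\]
The first derivatives of $\Phi$ lie in $[0,1]$, and its mixed derivative has modulus at most $\frac14$. With $d=\max\{|x-\hat x|,|y-\hat y|\}$, the last expression therefore has modulus at most $\min\{d,d^2\}\leq2\psi(x-\hat x)+2\psi(y-\hat y)$.

Now (\ref{dist}) and (\ref{ent}) give $\mu I(P)=O(Q)$. We choose $M=\sqrt{\lambda/\log\lambda}$ and recall (\ref{excess}). This proves (\ref{upper}): \emph{if each kind of incomplete instance forms at least a fraction $\kappa$ of the sample, EM from the uniform start exceeds $I_{min}$ by at most $O(\sqrt{\lambda\log\lambda})$.}

\section{Lower Bound on the Added Information}\label{secLow}

By (\ref{EM}), an empty cell is multiplied by $\prod_t(X^t_i+Y^t_j)$. For given time averages, this product is largest when the two trajectories fluctuate in opposite directions. We let the trajectories of certain categories, the \emph{hosts}, spell binary words of length $K$. Light categories, the \emph{tokens}, move their mass from host to host, and each visit writes a letter. A token serves $\sqrt K$ hosts in turn. Letters can therefore have amplitude of order $K^{-1/2}$ while the total mass of the tokens stays small. Each letter then needs order $K$ steps to take effect, and order $K^2$ steps require $\log s$ of order $K^2$.

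\paragraph{Parameters.}
Fix a small $\alpha>0$. Let $h$ be a large even integer, and put
\[
 K=h^2,\quad \delta=\alpha^2/h,\quad \theta_1=1-2\alpha,\quad \theta_2=1-20\alpha .
\]
For an integer $\tau\in[\alpha^{-6}K,\,2\alpha^{-6}K]$ put
\[
 T_1=(K+h)\tau,\quad T=2T_1,\quad \eta=T^{-2},\quad S=(4\theta_1\theta_2)^{T_1}.
\]
Given a large $s$, we can choose $h$ and $\tau$ so that
\begin{equation}\label{size}
 Se^{4K}\leq s\leq Se^{6K}.
\end{equation}
Indeed, raising $\tau$ by one raises $\log S$ by less than $2K$, and the ranges for consecutive even $h$ overlap. Then $s\geq(2-23\alpha)^T$ and $\log s\leq4\alpha^{-6}K^2$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $s\to\infty$ for fixed $\alpha$.

\paragraph{Symmetric tables.}
Rows and columns have the same categories, and $b_v=a_v$, $c_{uv}=c_{vu}$. The iterates are then symmetric, and $Y_v=X_v$. We call $X_v$ the \emph{level} of $v$, and write $\pi_v,c_v,\sigma_v$ for row sums. Since (\ref{EM}) is homogeneous in the data, we use unnormalized real masses until the last paragraph of this section.

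Only $e^{O(K)}$ categories are \emph{active}, meaning $a_v>0$. The others are treated alike and have level zero. We lump them into one category $0$, whose counts they share equally. For active $u,v$ and $t\geq1$,
\begin{equation}\label{rows}
 \pi^1_{uv}=c_{uv}+\frac{a_u+a_v}s,\qquad
 \pi^{t+1}_v=a_v+c_v+\sum_uX^t_u\pi^t_{uv},
\end{equation}
and $\pi^1_v=a_v+c_v+\sum_ua_u/s$.

\paragraph{Hosts.}
A host is a pair $u=(\omega,l)$, where $\omega\in\{0,1\}^K$ has $K/2$ ones and $1\leq l\leq h$. There are $p=h\binom K{K/2}\leq e^K$ hosts. The \emph{partner} of $u$ is $\bar u=(\bar\omega,\bar l)$, where $\bar l=h+1-l$ and $\bar\omega_k=1-\omega_{k+\bar l-l}$, with indices modulo $K$. This is an involution.

Put $\lambda_l=\alpha(2l-h-1)/h$, so that $\lambda_{\bar l}=-\lambda_l$, and put $\varphi=K/(2K+2h)$. We set $a_u=1+\nu_l$ and $\phi_l(y)=(1+\nu_l)/(1+2\nu_l+y)$. The numbers $\nu_l$ and $\beta_l$ are defined by
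\begin{equation}\label{nubeta}
 \phi_l(0)=\theta_1(1-\lambda_l),\qquad
 (1-\varphi)\phi_l(\beta_l)+\varphi\,\phi_l(\beta_l+\delta)=\theta_2(1+\lambda_l).
\end{equation}
Both lie between $\alpha$ and $O(\alpha)$. We have $|\phi_l'(y)|\leq1$ for $y\geq-\nu_l$, and $\delta_l:=\phi_l(\beta_l)-\phi_l(\beta_l+\delta)=(1-O(\alpha))\delta$.

\paragraph{Tokens, source and sink.}
Every token $z$ has a \emph{route} $v_1,v_2,\ldots$ and \emph{arrival times} $t_1<t_2<\ldots\leq T$. There are two kinds.
\begin{itemize}
\item For each host $u=(\omega,l)$ there is a \emph{ballast} token with $a_z=\beta_l$. Its route is $v_1=u$, with $t_1=T_1$.
\item For each word $\omega$ and each $k$ with $\omega_k=1$ there is a \emph{letter} token with $a_z=\delta$. Its route is $(\omega,1),\ldots,(\omega,h),\top$, with $t_l=T_1+(k+l-1)\tau$ for $1\leq l\leq h+1$.
\end{itemize}
The \emph{sink} $\top$ has $a_\top=\alpha p$, and we define $\nu_\top$ by $a_\top/(a_\top+\nu_\top)=1-17\alpha$. The letter tokens have total mass $\alpha a_\top/2$. The last active category is the \emph{source} $\bot$, with $a_\bot=2\sum_za_z=O(\alpha p)$.

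\paragraph{Complete instances.}
We prescribe a global maximum $\sigma$ and read off the data from it. Let $X^*_v$ be $\frac12$ for hosts, $\frac12-\eta$ for tokens and the source, $\frac12-d$ for the sink, and zero for category $0$. The symmetric table $\sigma$ has the following entries:
\begin{itemize}
\item $\sigma_{u\bar u}=2$ for hosts $u$, and $\sigma_{\top0}=2\nu_\top$;
\item an entry $\sigma_{zv}$ for each token $z$ and each $v$ on its route;
\item entries $\sigma_{u0}$, $\sigma_{z\bot}$, $\sigma_{\bot0}$ and $\sigma_{\top\top}$, determined by $\sigma_v=a_v/X^*_v$ for all active $v$.
\end{itemize}
All other entries vanish. The \emph{free parameters} are $\sigma_{zv}\in[0,\eta a_z]$ and $d\in[0,\eta]$. For all their values the entries in the third item are positive, and $a_\top\leq\sigma_{\top\top}\leq3a_\top$. Define $c$ so that
\begin{equation}\label{data}
 c_{uv}=(1-X^*_u-X^*_v)\sigma_{uv},\qquad a_v=X^*_v\sigma_v .
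\end{equation}
The criterion of Section \ref{secMax} shows that $\sigma$, once normalized, is a global maximum. Cells between two hosts are empty, and
\begin{equation}\label{counts}
\begin{gathered}
 c_u=\nu_l+O(\eta h),\qquad 2\eta a_z\leq c_{z\bot}\leq c_z\leq5\eta a_z,\\
 c_\bot=(\tfrac12+o(1))a_\bot,\qquad c_\top=\nu_\top+o(a_\top).
\end{gathered}
\end{equation}

\paragraph{The clipped iteration.}
To choose the free parameters we first run a modified iteration. It starts from $\pi^1$ and uses the last form of (\ref{EM}) for $1\leq t\leq T$. The level of each category listed below is, however, replaced by the nearest point of a prescribed interval.
\begin{center}
\begin{tabular}{|l|l|}\hline
source & $[2/5,\,3/4]$\\
sink & $[1-18\alpha,\,1-16\alpha]$\\
host, for $t\leq T_1+\tau/2$ & $[1-22\alpha,\,1]$\\
host $(\omega,l)$, for $t>T_1+\tau/2$ & $\theta_2(1+\lambda_l)+[-\frac\alpha{2h},\,\frac\alpha{2h}]$\\ \hline
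\end{tabular}
\end{center}
The intervals in the last line increase with $l$, are at least $0.9\alpha/h$ apart, and lie below $1-19\alpha$. Token levels are not clipped. So (\ref{rows}) holds for tokens, and $\pi^t_z\geq a_z$.

Call a cell \emph{stray} if it is empty and joins two active categories that are not both hosts. We claim that, for all values of the free parameters, the stray cells have total mass at most $\eta\delta$ up to time $T+1$. We prove this by induction on $t$, together with the claim that $X^t_z\leq3/4$ for all tokens and $h<t\leq T$.

After time $h$, a stray cell of a token or of the source has multiplier at most $7/4$. Any other stray cell belongs to the sink. Its multiplier is at most $2-16\alpha$ up to time $T_1+\tau/2$ and at most $2-35\alpha$ afterwards, except that for $(\top,\top)$ it is at most $2-32\alpha$ throughout. In every case the product of the multipliers is at most $2^h(2-25\alpha)^T$. By (\ref{rows}) the stray mass is at most $e^{O(K)-\alpha T}\leq\eta\delta$.

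For a token, $\pi^t_{z0}/\pi^t_{z\bot}\leq\eta^{-1}(5/7)^{t-1}$, which is $o(1)$ for $t\geq h$. Thus all but a fraction $o(1)$ of its row lies in columns of level at least $2/5$. Then (\ref{rows}) gives $\pi^{t+1}_z\geq\frac43a_z$, which completes the induction.

\paragraph{Motion of a token.}
Fix a token $z$ and a position $l$ on its route. Let $U^t=\sum_{k\geq l}\pi^t_{zv_k}$ be its mass at or beyond $v_l$, and put
\[
 F^t_l=U^t/\pi^t_z,\qquad R^t=(\pi^t_z-U^t)/U^t .
\]
Suppose that $l=1$ or $t>T_1+\tau/2$. Then there is a $y\geq2/5$ such that $0,\bot,v_1,\ldots,v_{l-1}$ have level at most $y$, while $v_l,v_{l+1},\ldots$ have level at least $y+0.9\alpha/h$. By (\ref{counts}) and the bound on stray cells,
\begin{align*}
 U^{t+1}&\geq(X^t_z+y+0.9\alpha/h)\,U^t,\\
 \pi^{t+1}_z-U^{t+1}&\leq(X^t_z+y)(\pi^t_z-U^t)+6\eta a_z .
\end{align*}
Since $a_z\leq(1+R^t)U^t$, we get
\[
 R^{t+1}\leq(1-0.45\alpha/h)R^t+15\eta(1+R^t)\leq e^{-\rho}R^t+14\eta\cdot\tfrac{15}{14},
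 \qquad\rho:=\frac\alpha{3h},
\]
and so $R^{t+k}\leq e^{-\rho k}R^t+16\eta/\rho$. In the stated range of $t$, this yields
\begin{align}
 F^{t_l}_l\leq\tfrac12&\;\Longrightarrow\;F^t_l\leq2e^{-\rho(t_l-t)}&&(t\leq t_l),\label{before}\\
 F^{t_l}_l\geq\tfrac12&\;\Longrightarrow\;1-F^t_l\leq e^{-\rho(t-t_l)}+16\eta/\rho&&(t\geq t_l).\label{after}
\end{align}
Note that $e^{-\rho\tau/2}=o(\eta^2)$.

\paragraph{Choice of the free parameters.}
Consider the map that sends
\[
 \sigma_{zv_l}\mapsto\sigma_{zv_l}+\tfrac12-F^{t_l}_l,\qquad
 d\mapsto d+\eta a_\top-\pi^{T+1}_{\top\top},
\]
and then projects each parameter onto its allowed interval. It is a continuous map of a box into itself. By Brouwer's theorem it has a fixed point, which we now use.

Suppose that a token has $F^{t_l}_l>\frac12$, and take the largest such $l$. Then $\sigma_{zv_l}=0$, so the cell $(z,v_l)$ is stray. Also $F^{t_l}_{l+1}\leq2e^{-\rho\tau}$ by (\ref{before}), where $F_{l+1}:=0$ at the end of a route. Together these give $F^{t_l}_l=o(1)$, a contradiction. Hence all $F^{t_l}_l\leq\frac12$.

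Now (\ref{before}) with $l=t=1$ gives $\eta\sigma_{zv}\leq c_{zv}\leq F^1_1\pi^1_z<\eta^2a_z$ for every $v$ on the route. No $\sigma_{zv}$ is at the upper end of its interval, so in fact all $F^{t_l}_l=\frac12$. Consequently
\begin{equation}\label{sched}
 \big|F^t_l-\mathbf 1[t\geq t_l]\big|\leq2e^{-\rho|t-t_l|}+16\eta/\rho\qquad(1\leq t\leq T).
\end{equation}
For $l\geq2$ and $t\leq T_1+\tau/2$ this follows from $F^t_l\leq F^t_1\leq2e^{-\rho\tau/2}$.

If $d=0$, the cell $(\top,\top)$ is stray and $\pi^{T+1}_{\top\top}<\eta a_\top$. If $d=\eta$, then $c_{\top\top}>\eta a_\top$. Neither is possible at a fixed point. Hence $d>0$ and $\pi^{T+1}_{\top\top}=\eta a_\top$. This cell has multiplier above one, so it is smaller at earlier times.

\paragraph{Trajectories of the hosts.}
For $1\leq k\leq K+h$, let \emph{slot} $k$ consist of the times in $(T_1+(k-1)\tau,\,T_1+k\tau]$. For $u=(\omega,l)$ and $t$ in slot $k$, put $\chi^t_u=\omega_{k-l}$ if $1\leq k-l\leq K$, and $\chi^t_u=0$ otherwise. The intended level of $u$ is
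\[
 \bar X^t_u=\begin{cases}\theta_1(1-\lambda_l)&\mbox{for }t\leq T_1,\\
 \phi_l(\beta_l+\delta\chi^t_u)=\theta_2(1+\lambda_l)-\delta_l(\chi^t_u-\varphi)&\mbox{for }t>T_1.\end{cases}
\]
Write this as $\theta_1(1+f^t_u)$ in the first case and $\theta_2(1+f^t_u)$ in the second. The mean of $\chi^t_u$ over the slots is $\varphi$, so $\sum_{t=1}^Tf^t_u=0$. For two hosts, with $f^t=(f^t_u+f^t_v)/2=O(\alpha)$, it follows that
\begin{equation}\label{damp}
 \prod_{t=1}^T(\bar X^t_u+\bar X^t_v)=Se^{-D_{uv}},\qquad
 \frac13\sum_t(f^t)^2\leq D_{uv}\leq\sum_t(f^t)^2 .
\end{equation}

We show by induction on $t$ that no level is clipped up to time $t$, and that $\sum_{k\leq t}|X^k_u-\bar X^k_u|\leq K$ for every host. For $t=1$ this follows from (\ref{counts}). Assume it for some $t<T$. All multipliers between hosts, actual or intended, exceed one. By (\ref{size}) and (\ref{damp}), every cell between hosts has mass at most $3e^{-2K}$ at time $t$. These cells thus contribute less than $\eta$ to a row. By (\ref{rows}) and (\ref{counts}),
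\[
 \frac{a_u}{\pi^{t+1}_u}=\phi_l\Big(\sum_za_z\frac{\pi^t_{zu}}{\pi^t_z}+O(\eta h)\Big).
\]
The sum runs over the ballast token and the $K/2$ letter tokens that visit $u$. If $u$ is at position $k$ on the route of $z$, the ratio in the sum is $F^t_k-F^t_{k+1}$. Replacing each $F$ by its indicator in (\ref{sched}) and dropping $O(\eta h)$ gives exactly $\bar X^{t+1}_u$. The errors so made, summed over all times, are at most
\[
 (K\delta+\beta_l)\cdot5/\rho+o(1)=15\alpha K+O(h)\leq K .
\]

It remains to check the intervals. For $t+1\leq T_1+\tau/2$, the level lies between $\phi_l(\beta_l)-o(1)$ and 1, which is allowed. Afterwards the ballast contributes an error $o(\delta)$. The letter tokens contribute at most $(4+o(1))\delta$, because their arrivals are at least $\tau$ apart, and so are their departures. The level is then within $6\delta<\alpha/2h$ of $\theta_2(1+\lambda_l)$.

Finally, the tokens add at most $a_\bot/2$ to the row of the source, and at most $\alpha a_\top/2$ to that of the sink. By (\ref{rows}) and (\ref{counts}), and up to $o(1)$, the two levels lie in $[\frac12,\frac23]$ and $[1-17.5\alpha,\,1-17\alpha]$. This completes the induction. So \emph{the clipped iteration coincides with EM up to time $T+1$}, and for all hosts $u,v$,
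\begin{equation}\label{cells}
 2e^{-D_{uv}-8K}\leq\pi^{T+1}_{uv}\leq3e^{-D_{uv}-2K}.
\end{equation}

\paragraph{Near and far cells.}
Consider first $v=\bar u$. Then $f^t=0$ for $t\leq T_1$. In the slots $h<k\leq K$ we have $\chi^t_v=1-\chi^t_u$, which gives $f^t=O(\alpha\delta)$. In the other $2h$ slots, $f^t=O(\delta)$. Since $\alpha^{-2}\leq\tau\delta^2\leq2\alpha^{-2}$, we get $D_{u\bar u}=O(K)$.

Outside the cells between hosts, $\sigma/\pi^{T+1}\leq3/\eta$ on the support of $\sigma$. For $(\top,\top)$ this is the choice of $d$, and elsewhere it follows from $\pi^{T+1}\geq c\geq\eta\sigma$. With (\ref{cells}) we conclude that
\begin{equation}\label{dom}
 \sigma_{uv}\leq e^{O(K)}\pi^{T+1}_{uv}\quad\mbox{for all cells.}
\end{equation}

Call a cell between hosts $u=(\omega,l)$ and $v=(\omega',l')$ \emph{near} if $l'=\bar l$ and $\omega'$ differs from $\bar\omega$ in at most $K/4$ places. Otherwise call it \emph{far}. If $l'\neq\bar l$, then $|f^t|\geq\alpha/h\geq\delta$ for all $t\leq T_1$. For any other far cell there are at least $K/4-h\geq K/5$ slots with $\chi^t_v=\chi^t_u$, and in these $|f^t|\geq\delta/3$. Hence
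\begin{equation}\label{far}
 D_{uv}\geq K/(135\alpha^2)\quad\mbox{for all far cells.}
\end{equation}

\paragraph{Integer counts.}
Round $d$ and the entries of $\sigma$ up to multiples of $s^{-5}$, and redefine $a$ and $c$ by (\ref{data}). The new $\sigma$ is a global maximum for the new data. Each active $a_v$ changes by a relative amount at most $s^{-5+o(1)}$. Each $c_{uv}$ changes by at most $s^{-5+o(1)}$, and empty cells stay empty.

A non-empty cell has $\pi^t_{uv}\geq s^{-2}$ for $1\leq t\leq T+1$. Indeed, route cells and $(\top,\top)$ start above $1/s$ and have multipliers above $0.9$, while the others have $c_{uv}\geq\eta\delta$. Let $\zeta_t$ be the largest change of any $\log\pi^t_{uv}$ over the positive cells. By (\ref{EM}), $\zeta_1\leq s^{-2}$ and $\zeta_{t+1}\leq2\zeta_t+s^{-2}$. So $\zeta_{T+1}\leq2^{T+1}s^{-2}=o(1)$, and (\ref{cells}) and (\ref{dom}) persist up to factors $1+o(1)$.

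Now multiply the data by $2T^2s^{10}$ times the number of inactive categories. This gives integer counts with $N\leq s^{12}$, in which every category occurs. Each kind of incomplete instance forms a fraction $\frac12-O(\alpha)\geq\frac13$ of the sample.

\paragraph{Mutual information of the limit.}
We return to normalized tables. Since $d>0$, the free block consists exactly of the cells between hosts. It has uniform margins and mass $1-O(\alpha)$. By (\ref{dom}), and (\ref{proj}) with $\kappa=\frac13$,
\[
 \KL(\pi^\infty\|\pi^{T+1})\leq4\,\KL(\sigma\|\pi^{T+1})=O(K).
\]
For every set $\mathcal E$ of cells, data processing gives $\KL(\pi\|\pi')\geq\pi(\mathcal E)\log\frac1{\pi'(\mathcal E)}-\log2$. By (\ref{cells}) and (\ref{far}), the far cells have mass at most $e^{-K/(135\alpha^2)}$ under $\pi^{T+1}$. So they have mass $O(\alpha^2)$ under $\pi^\infty$, and the near cells have mass at least $\frac12$.

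By Hoeffding's inequality, each row contains at most $2^Ke^{-K/8}$ near cells. Each host has marginal probability at most $2/p$, and $p\geq2^K/(K+1)$. The product of the margins of $\pi^\infty$ therefore gives the near cells mass at most $4(K+1)e^{-K/8}$. A second use of data processing gives
\[
 I(\pi^\infty)\geq K/20\geq\frac{\alpha^3}{40}\sqrt{\log s}.
\]

To bound $I(\pi^\circ)$, split its support into seven parts: the block, the inactive rows, the inactive columns, the rest of row $\bot$, the rest of column $\bot$, the cell $(\top,\top)$, and the route cells. Then $I(\pi^\circ)$ is at most the entropy of this partition plus the conditional mutual information given the part. The entropy is $O(\alpha\log\frac1\alpha)$. The first six parts have rank one. The last has mass $O(\eta h)$ and involves $e^{O(K)}$ categories. Hence $I_{min}=O(\alpha\log\frac1\alpha)+o(1)$, which is below $\eps$ for small $\alpha$.

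This proves (\ref{lower}): \emph{from the uniform start, EM can converge to a table with mutual information at least $c\sqrt{\log s}$, although a table with mutual information below $\eps$ has exactly the same likelihood.}

\section{Feature Selection}\label{secFS}

The filter F of \cite{HZ03} discards a feature if its estimated mutual information with the class is below a threshold $\eps$. For the data above, F discards the feature at $\pi^\circ$ and keeps it at $\pi^\infty$. Raising the threshold by any fixed amount does not prevent this when $s$ is large.

One may restore uniqueness as suggested in \cite{HZ03}, by making all counts positive. The effect then persists for a long time. Fix the table of Section \ref{secLow}, multiply its counts by $k$, and add one complete instance to every cell. Let $\hat\pi^{(k)}$ be the resulting unique maximum.

The new log-likelihood is $(1-\vartheta)L+\vartheta s^{-2}\sum_{ij}\log\pi_{ij}$, where $\vartheta\to0$ as $k\to\infty$. The second term is nonpositive, and it tends to zero uniformly on tables with entries at least $\vartheta/s^2$. Hence the maximal value tends to $\max L$, and every limit point of $\hat\pi^{(k)}$ maximizes $L$. The block of $\hat\pi^{(k)}$ maximizes $\sum\log\pi_{ij}$ given its own margins, which tend to uniform ones. Comparing it with the rank one table with those margins shows that the limiting block is uniform. So $\hat\pi^{(k)}\to\pi^\circ$.

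On the other hand, each EM iterate depends continuously on the data, and its entries are at least $\vartheta/s^2$. Given $\zeta>0$, choose $t'$ such that the original iterates have $g_t<\zeta/2$ and $I(\pi^t)>\frac c2\sqrt{\log s}$ for all $t\geq t'$. Then for every $t''\geq t'$ and all large $k$, \emph{the unique maximum has mutual information below $\eps$, while all iterates from the uniform start with $t'\leq t\leq t''$ have mutual information above $\frac c2\sqrt{\log s}$ and log-likelihood per instance within $\zeta$ of the maximum.}

\section{Conclusions}

Unimodality guarantees that EM attains the largest likelihood. We have measured how far this is from a guarantee on the mutual information. For $s\times s$ tables, the uniform start, and each kind of incomplete instance forming at least a third of the sample, the worst excess over the least dependent global maximum lies between constant multiples of $\sqrt{\log s}$ and $\sqrt{\log s\,\log\log s}$. The excess is thus unbounded, yet it is a vanishing fraction of the range $\log s$ of the mutual information. Given the exact limit, it can be removed in time $O(rs)$ by replacing the free block with the rank one table having the same margins.

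The lower bound is asymptotic and uses very large tables, so it says nothing about the size of the effect on ordinary data sets. We have not closed the gap of $\sqrt{\log\log s}$. The worst case when one kind of incomplete instance is very rare also remains open.

\end{document}
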